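# On the Precision Required for Reward-Free Exploration in Non-Linear RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how precisely a function class must describe an environment for reward-free reinforcement learning (RL) to be sample efficient. With a known reward, horizon $H$ and target error $\varepsilon$, it suffices that the Bellman Eluder dimension be small at scale $\varepsilon/H$. Chen et al. (2022) state their two general reward-free guarantees at this same scale. On the negative side, we show that no algorithm can satisfy these statements: there are two-action problems that meet all of their assumptions, have logarithmic dimension at that scale, and require $2^{\Omega(H)}$ episodes. The correct scale is $\varepsilon/H^2$. At a coarser scale $\gamma$, the sample complexity with $K$ actions is $K^{\Theta(\gamma H^2/\varepsilon)}$ up to polynomial factors. Similarly, the largest completeness error that can be tolerated in dimension $d$ is $\tilde\Theta(\varepsilon/(H^2\sqrt d))$, a factor $H$ below what reward-aware RL tolerates. On the positive side, we give an algorithm that attains both limits, and we show that linear classes escape them. For linear classes, reward-free RL tolerates the optimal error $\tilde\Theta(\varepsilon/(H\sqrt d))$ without any explorability assumption.

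## 1 Introduction

Rewards are often revised after data has been collected. Reward-free exploration (Jin et al., 2020) models this situation: an agent explores without a reward ("online phase") and must later return a near-optimal policy for any reward in a given class ("offline phase"). In linear MDPs, this costs no more than learning one reward, up to polynomial factors in the horizon (Wagenmaker et al., 2022). Chen et al. (2022) extended the picture to non-linear function classes. Their algorithm, RFOlive, needs realizability, completeness and a low Bellman Eluder (BE) dimension.

Two of these conditions come with a precision. The BE dimension is measured at a scale, and completeness can be expected to hold only up to some error. In this paper, we determine both precisions for reward-free RL. For general classes they are a factor $H$ finer than in reward-aware RL, and missing them can make the sample complexity exponential. Table 1 summarizes the results.

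| | Requirement | Reward-aware | Reward-free (this paper) |
|---|---|---|---|
| 1 | Scale of the BE dimension | $\varepsilon/H$ (Jin et al., 2021) | $\varepsilon/H^2$ (Theorems 1 and 3) |
| 2 | Completeness error, general class | $\varepsilon/(H\sqrt d)$ (Jiang et al., 2017) | $\varepsilon/(H^2\sqrt d)$ (Theorems 2 and 3) |
| 3 | Completeness error, linear class | $\varepsilon/(H\sqrt d)$ (Zanette et al., 2020a) | $\varepsilon/(H\sqrt d)$ (Theorem 4, Proposition 1) |

*Table 1: Precision that suffices for polynomial sample complexity, up to logarithmic factors. Every entry in the last column is also necessary. Here $d$ is the Bellman rank, BE dimension or feature dimension, as appropriate. Necessity of the factor $\sqrt d$ refers to guarantees with no polynomial dependence on the number of actions.*

**Negative results: the scale of the dimension.** Theorems 1 and 2 of Chen et al. (2022) bound the sample complexity by a polynomial in the BE dimension at scales $\varepsilon/(4H)$ and $\varepsilon/(8H)$. Their proofs run Olive at accuracy $\varepsilon/H$ but keep the dimension that belongs to accuracy $\varepsilon$. We show that no other analysis or algorithm can recover the stated scale, and we find the exponent of the sample complexity at the intermediate scales. Their linear and low-rank corollaries are unaffected, because there the dimension is logarithmic in the scale.

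**Negative results: misspecification.** With two actions, exact realizability and logarithmic dimension at every scale, a completeness error of order $\varepsilon/H^2$ already forces $2^{\Omega(H)}$ episodes. With many actions, the threshold falls by a further factor $\sqrt d$. In these instances, any single known reward can be optimized with $O(H/\varepsilon)$ episodes.

**Positive results.** A multi-step variant of RFOlive matches these lower bounds. For linear classes we give a different algorithm that removes the extra factor $H$. Its analysis extrapolates the Bellman residual of a candidate solution, which a linear space permits and a general class need not.

**Related work.** Beyond Chen et al. (2022), reward-free guarantees for general classes have been obtained through the sequential extrapolation coefficient (Xie et al., 2023), through model-based complexity measures (Chen, Mei and Bai, 2022), and under closure with respect to the backups of all bounded functions (Zhang et al., 2024). See Ridel and Cohen (2026) for recent tabular bounds. We know of no earlier result that separates reward-free from reward-aware RL in the precision required of a complete class.

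The closest lower bound is due to Wang et al. (2020). They show that reward-free RL is exponentially hard if one assumes only that the optimal Q-function of the revealed reward is linear. We borrow their idea of a reward that steers the agent to an unseen state with an unknown correct action. The new difficulty is that completeness forces the function class to contain the value of reaching that state. We also use hidden action sequences (Krishnamurthy et al., 2016) and nearly orthogonal features (Du et al., 2020; Van Roy and Dong, 2019; Lattimore et al., 2020).

For linear classes with inherent Bellman error $\zeta$, Zanette et al. (2020a) show that the optimal reward-aware error is of order $H\sqrt d\,\zeta$. The reward-free algorithm of Zanette et al. (2020b) is computationally efficient and has error of order $Hd\zeta$, under explorability and a Euclidean normalization. Chen et al. (2022) remark that their result extends to $\zeta>0$, without giving a bound.

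## 2 Preliminaries

**Markov decision processes.** We follow the conventions of Chen et al. (2022). An MDP has levels $h\in[H]=\{0,\dots,H-1\}$, state spaces $\mathcal X_h$, an action set $\mathcal A=\{0,\dots,K-1\}$ and a fixed initial state $x_0$. (To obtain a common state space, pad each level with copies of one of its states.) A reward is a sequence $R_h:\mathcal X_h\times\mathcal A\to[0,1]$. We write $v_R^\pi$ and $v^*_R$ for expected returns, and $Q_R^\pi$ and $Q_R^*$ for Q-functions.

For a function $f$ of a state and an action, let $V_f(x)=\max_a f(x,a)$. Let $\pi_f$ be its greedy policy, with a fixed tie-breaking rule. The zero-reward backup is
$$(\mathcal T_hf)(x,a)=\mathbb E[V_f(x_{h+1})\mid x_h=x,a_h=a].$$
Functions at level $H$ are zero, and $\|\cdot\|$ is the supremum norm.

**Reward-free RL with function approximation.** The agent knows a reward class $\mathcal R$ and a class $\mathcal F=\mathcal F_0\times\dots\times\mathcal F_{H-1}$. We require $0\in\mathcal F_h$ and $\|f\|\le H-h-1$ for $f\in\mathcal F_h$. The agent collects episodes and then, for each $R\in\mathcal R$, must return an *$\varepsilon$-optimal* policy, that is, one with $v_R^\pi\ge v_R^*-\varepsilon$. Let $\mathcal G_h=\mathcal F_h-\mathcal F_h$ be the difference class, and let $\mathcal G=\prod_h\mathcal G_h$.

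**Assumption 1 (Realizability).** $Q^*_{R,h}\in\mathcal F_h+R_h$ for all $R\in\mathcal R$ and $h\in[H]$.

**Assumption 2 ($\zeta$-completeness).** For each $h$, every function in $\mathcal T_h\mathcal F_{h+1}$ or $\mathcal T_h(\mathcal F_{h+1}+\mathcal R_{h+1})$ is within $\zeta$ of a member of $\mathcal F_h$. Every function in $\mathcal T_h\mathcal G_{h+1}$ is within $\zeta$ of a member of $\mathcal G_h$.

With $\zeta=0$, these are Assumptions 1 and 2 of Chen et al. (2022).

**Definition 1 (Distributional Eluder dimension; Russo and Van Roy, 2013; Jin et al., 2021).** A sequence of distributions $\rho_1,\dots,\rho_N$ is *$\gamma'$-independent* for a class $\mathcal U$ if each $i$ has a witness $r_i\in\mathcal U$ with
$$|\mathbb E_{\rho_i}r_i|>\gamma'\qquad\text{and}\qquad\sum_{j<i}(\mathbb E_{\rho_j}r_i)^2\le\gamma'^2 .$$
The dimension of $\mathcal U$ at scale $\gamma$, over a family of distributions, is the largest length of such a sequence in the family with $\gamma'\ge\gamma$. It is non-increasing in $\gamma$.

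**Definition 2 (BE dimension).** Consider a product class of sequences $g$ and a reward $R$. The *Q-type* BE dimension is the maximum over $h$ of the dimension of the residuals $g_h-R_h-\mathcal T_hg_{h+1}$, over the laws of $(x_h,a_h)$ under the greedy policies of the class. The *V-type* BE dimension uses the functions $x\mapsto(g_h-R_h-\mathcal T_hg_{h+1})(x,\pi_{g_h}(x))$ and the laws of $x_h$. We write $d_Q(\gamma)$ and $d_V(\gamma)$ for these dimensions for the class $\mathcal G$ under zero reward.

Finally, $\mathcal N_{\mathcal F}(\xi)$ is the $\xi$-covering number of $\mathcal F$ in the supremum norm, for $\xi\le1/2$. The letters $C$ and $C_0$ denote universal constants.

## 3 Hardness results for general function approximation

Throughout this section, $H\ge16$ and $0<\varepsilon\le1/16$. We say that a family of MDPs with a reward class $\mathcal R$ *separates at $N$* if both of the following hold.

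- For every reward-free algorithm that uses at most $N$ episodes, there are an MDP in the family and a reward $R\in\mathcal R$ for which the returned policy fails to be $\varepsilon$-optimal with probability greater than $1/3$.
- If $R\in\mathcal R$ is known in advance, then $\lceil(H/\varepsilon)\log(1/\delta)\rceil$ episodes suffice to find an optimal policy with probability $1-\delta$.

The algorithm may know the family, and it may return randomized, history-dependent policies.

### 3.1 Main result for the scale of the BE dimension

**Theorem 1.** *Let $K\ge2$ and $1\le L\le H/4$ be integers. There are a family of MDPs with $K$ actions, a reward class of size $K^L$, and a class $\mathcal F$ with $\log\mathcal N_{\mathcal F}(\xi)=O(H(L\log K+\log(H/\xi)))$, such that:*

1. *Every MDP in the family satisfies Assumptions 1 and 2 with $\zeta=0$.*
2. *For all $\gamma\ge C_0\varepsilon L/H^2$, both $d_Q(\gamma)$ and $d_V(\gamma)$ are $O(\log(H/\varepsilon))$. So are both BE dimensions of $\mathcal F+R$ under each $R\in\mathcal R$. These bounds hold even over all distributions.*
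3. *The family separates at $K^L/H$.*

Take $K=2$, $\varepsilon=1/16$ and $L=\lfloor H/(8C_0)\rfloor$, with $H$ large. The dimensions at scales $\varepsilon/(4H)$ and $\varepsilon/(8H)$ are then $O(\log H)$, and the log-covering numbers are polynomial in $H$. Theorems 1 and 2 of Chen et al. (2022) would give $\mathrm{poly}(H)$ episodes, while $2^{\Omega(H)}$ are necessary.

**Corollary 1.** *No algorithm achieves the guarantee of Theorem 1 or Theorem 2 of Chen et al. (2022) with the BE dimension at the scale stated there.*

### 3.2 Main result for approximate completeness

In Theorem 1, completeness is exact and the dimension is controlled only above a certain scale. In the next result, the dimension is controlled at every scale and completeness is approximate.

**Theorem 2.** *In each case below, there are a family of MDPs and classes $\mathcal R$ and $\mathcal F$ that satisfy Assumption 1, satisfy Assumption 2 with the given $\zeta$, and have the stated properties for all $\gamma\in(0,1]$.*

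*(a) There are two actions and $\zeta=C\varepsilon/H^2$. Both $d_Q(\gamma)$ and $d_V(\gamma)$ are $O(\log(H/\gamma))$, and the family separates at $2^{\lfloor H/8\rfloor}/H$.*

*(b) For any $K\ge2$ and $d\ge1$, there are $K$ actions and*
$$\zeta=\frac{C\varepsilon\sqrt{\log K}}{H^2\sqrt d}.$$
*We have $d_Q(\gamma)=O(d\log(dH/\gamma))$, and the family separates at $K/H$.*

*In both cases, $\log|\mathcal R|+\log\mathcal N_{\mathcal F}(\xi)=O(H\log(KH/\xi))$.*

With $\log K$ of order $\log^2(dH/\varepsilon)$, part (b) rules out a sample complexity polynomial in $d$, $H$, $1/\varepsilon$ and the log-covering numbers at $\zeta=\tilde O(\varepsilon/(H^2\sqrt d))$. Both theorems are proved in Appendix A.

### 3.3 Intuition and proof sketch

The instances contain a *fork* state, where one unknown action lets the agent continue and every other action loses a payoff of order $H$. The fork can be reached only through an *exposed* state. The agent becomes exposed with a small probability $q$ each time it plays a secret string of $L$ actions. The reward revealed offline pays for playing this string, about $H/L$ times in all. An agent that has never seen the fork therefore loses about $(H/L)\cdot q\cdot H$, and we take $q\approx\varepsilon L/H^2$.

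The difference of the two candidate Q-functions has size $H$ at the fork. Completeness puts its backups in $\mathcal G$, and these are the functions that guide RFOlive. If the exposed state led directly to the fork, the secret string would appear in them as a spike of height $qH$. We instead let the exposed state move to the fork with probability about $1/H$ per step. A function at a single level then sees only a $1/H$ fraction of the risk, and the spike has height about $q$. There are $K^L$ possible spikes, but they do not affect the dimension above their own height.

It remains to close the class under backups and differences without letting the risks of different levels add up. For this we use a non-convex class: the union of the candidate Q-functions and a set of small functions supported on the exposed state.

## 4 Algorithms and matching results

### 4.1 Multi-step RFOlive

Our algorithm keeps the template of Chen et al. (2022), with zero-reward elimination on $\mathcal G$ online and elimination on $\mathcal F+R$ offline. The change is that it checks Bellman errors across $L$ levels at a time. Within those levels, it optimizes the policy by importance sampling, in the manner of Kearns et al. (1999). An overestimate at $x_0$ is then split among $O(H/L)$ terms, so it can be detected at a scale $L$ times coarser.

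Let $\Pi=\{\pi_f:f\in\mathcal G\}$. A *probe* $p=(\pi,h)$, with $\pi\in\Pi$, consists of $n_0$ episodes. Each episode follows $\pi$ before level $h$. At level $h$ it follows $\pi$ (Q-type) or acts uniformly (V-type). It acts uniformly afterwards. For $h<k\le\min(h+L,H)$ and $\pi'\in\Pi$, define
$$D_p(f,f',k,\pi')=\mathbb E\big[f(x_h,a_h)-V_{f'}(x_k)\ \big|\ a_{0:h-1}\sim\pi,\ a_{h:k-1}\sim\pi'\big].$$
In the Q-type version, only $\pi'$ with $\pi'_h=\pi_h$ are admissible. Let $\hat D_p$ be the importance sampling estimate of $D_p$. Its weights are at most $W$, where $W=K^{L-1}$ (Q-type) or $W=K^L$ (V-type).

Let $\mathcal E_p(f,f',k)$ be the minimum of $D_p(f,f',k,\pi')$ over $\pi'\in\Pi$ with $\pi'_h=\pi_h$ (Q-type) or $\pi'_h=\pi_f$ (V-type). Define $\hat{\mathcal E}_p$ from $\hat D_p$ in the same way.

A *chain* with target level $h\in[H]$ has checkpoints $h_j=\min(jL,h)$ for $0\le j\le J=\lceil h/L\rceil$, and $h_{J+1}=h+1$. It consists of functions $f^j\in\mathcal G_{h_j}$ with $f^{J+1}=0$. The chain is *alive* if $|\hat{\mathcal E}_p(f^j,f^{j+1},h_{j+1})|\le5\eta$ for every $j\le J$ and every stored probe $p$ at level $h_j$.

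**Algorithm 1** (parameters $L,\eta,n_0$).

*Online phase.* While some alive chain has $V_{f^0}(x_0)>\varepsilon/(2H)$, do the following with that chain.

1. Build a policy $\pi$ in the order $j=0,\dots,J$. Set $\pi_{h_j}=\pi_{f^j}$ and run the probe $p_j=(\pi,h_j)$. On the levels strictly between $h_j$ and $h_{j+1}$, let $\pi$ agree with the minimizer in $\hat{\mathcal E}_{p_j}(f^j,f^{j+1},h_{j+1})$.
2. Store the probe $p_j$ for which this estimate is largest.

*Offline phase.* Given $R$, keep each $g=f+R$, with $f\in\mathcal F$, such that $|\hat D_p(f_h,g_{h+1},h+1,\pi')|\le2\eta$ for all stored $p=(\pi,h)$ and all admissible $\pi'$. Return the greedy policy of a survivor that maximizes $V_{g_0}(x_0)$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$ and $1\le L\le H$, and let $\mathcal F$ and $\mathcal R$ be finite. Set $\gamma=\varepsilon L/(12H^2)$, and let the integer $d\ge1$ bound $d_Q(\gamma)$ (Q-type) or $d_V(\gamma)$ (V-type). Suppose that Assumption 2 holds with*
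$$\zeta\le\frac{\varepsilon}{84H^2\sqrt d}.$$
*Then, with suitable $\eta$ and $n_0$ and with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy for every $R\in\mathcal R$. It uses $O(Wd^2H^8\iota/\varepsilon^2)$ episodes, where $\iota=\log(2dH|\mathcal R|\max_h|\mathcal F_h|/\delta)$.*

The proof is in Appendix B, and we have not optimized the polynomial. For $L=1$, the Q-type bound does not depend on $K$, and the condition on $\zeta$ matches Theorem 2(b) up to logarithmic factors.

Infinite classes reduce to finite ones. Replacing each $\mathcal F_h$ by a subset that is a $\xi$-cover and contains $0$ increases $\zeta$ by at most $2\xi$ and does not increase the BE dimensions. Replacing $\mathcal R$ by a $\xi$-cover costs $2H\xi$ in the final error. Applying Theorem 3 at accuracy $\varepsilon/2$, and comparing with Theorem 1, gives the following trade-off.

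**Corollary 2.** *Let $H\ge16$, $\varepsilon\le1/16$ and $C_0\varepsilon/H^2\le\gamma\le\varepsilon/(24H)$. Consider problems that satisfy Assumptions 1 and 2 with $\zeta=0$ and have $d_Q(\gamma)\le d$ or $d_V(\gamma)\le d$. They can be solved with $K^{\lceil24\gamma H^2/\varepsilon\rceil}$ episodes, times a polynomial in $d$, $H$, $1/\varepsilon$, $\log(1/\delta)$ and the log-covering numbers. Some of them, with $d=O(\log(H/\varepsilon))$, require $K^{\lfloor\gamma H^2/(C_0\varepsilon)\rfloor}/H$ episodes.*

### 4.2 Known representation linear setting

Let $\mathcal L_h$ be a known linear space of bounded functions on $\mathcal X_h\times\mathcal A$, of dimension at most $d$. We normalize by the supremum norm, as in Zanette et al. (2020a). The *inherent Bellman error* is at most $\zeta$ if, for every $f\in\mathcal L_{h+1}$ with $\|f\|\le H$, the backup $\mathcal T_hf$ is within $\zeta$ of a member of $\mathcal L_h$. The reward class consists of all rewards with $R_h\in\mathcal L_h$ for every $h$.

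**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that the inherent Bellman error is at most*
$$\frac{\varepsilon}{CH\sqrt{d\log(2dH/\varepsilon)}}.$$
*There is an algorithm that uses $\tilde O(d^3H^5\log(1/\delta)/\varepsilon^2)$ episodes and, with probability at least $1-\delta$, returns an $\varepsilon$-optimal policy for every linear reward.*

The algorithm explores until, for each reward, all candidates that fit the data predict nearly the same value at $x_0$. In a general class this does not certify a good policy. In a linear class, we can build a second bounded candidate whose Bellman residual is twice that of the first. It still fits the data. Its prediction exceeds that of the first candidate by essentially the amount by which the first overestimates its own greedy policy, or more. Agreement of the predictions therefore bounds this amount.

The tolerance in Theorem 4 is optimal even for a known reward. This is essentially the lower bound of Lattimore et al. (2020) and Zanette et al. (2020a), and we record a version for our setting.

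**Proposition 1.** *Let $H\ge2$, $K\ge7$ and $\varepsilon\le1/16$. There is a family of MDPs with linear spaces of dimension at most $d+2$, inherent Bellman error $O(\varepsilon\sqrt{\log K}/(H\sqrt d))$ and one known linear reward, in which finding an $\varepsilon$-optimal policy with probability $2/3$ takes more than $K/H$ episodes.*

Both statements are proved in Appendix C.

## 5 Conclusion and discussion

We determined the precision that reward-free exploration requires of a complete function class. For general classes it is a factor $H$ finer than in reward-aware RL, both in the scale of the BE dimension and in the completeness error. For linear classes there is no such gap. Our results are statistical, and neither algorithm is computationally efficient. The factor $\sqrt d$ in our lower bounds relies on a large action set.

The hard class is non-convex, and the linear result uses the freedom to extrapolate. This leaves a structural question:

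**Which non-linear classes admit reward-free exploration at the reward-aware precision $\varepsilon/H$?**

## Appendix A. Proofs of the hardness results

The three hard families share one construction. The auxiliary Lemmas 4–6 are in Appendix D.

### A.1 Family of hard instances

Let $m=\lfloor H/4\rfloor$, so that $m\ge4$ and $m\ge H/5$. A *gate* consists of a length $L\le m$ and a set of $n\ge1$ *leak levels* in $[m]$. Each leak level $h$ has a *window* of $L$ consecutive levels, which starts at a multiple of $L$ and ends no later than $h$. Put
$$q=\frac{16\varepsilon}{mn},\qquad\beta=2q.$$
Then $nq\le1/4$ and $n\beta\le1/2$.

The MDP $M_{\theta,\sigma}$ is indexed by a key $\theta\in\mathcal A^L$ and a bit $\sigma\in\{0,1\}$. It has three parts.

- **Gate levels, $h<m$.** The states are the action histories $w\in\mathcal A^h$ and an exposed state $\mathsf s$. The initial state is the empty history. State $\mathsf s$ always moves to $\mathsf s$. Action $a$ takes $w$ to $wa$, or to the safe state $\mathsf o$ if $h=m-1$. The one exception is when $h$ is a leak level and the actions in its window spell $\theta$. In that case the next state is $\mathsf s$ with probability $q$, and otherwise as above. Let $\nu_h^\theta(x,a)$ be the indicator of the pairs to which the exception applies.
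- **Middle levels, $m\le h<2m$.** The states are $\mathsf o$, $\mathsf s$, the fork $\mathsf z$ and a dead state $\bot$. Action $0$ takes $\mathsf o$ to $\mathsf o$, and action $\sigma$ takes $\mathsf z$ to $\mathsf o$. For $h<2m-1$, action $0$ takes $\mathsf s$ to $\mathsf z$ with probability $1/m$ and to $\mathsf s$ otherwise. For $h=2m-1$, it takes $\mathsf s$ to $\mathsf o$. All other state-action pairs lead to $\bot$.
- **Payoff levels, $h\ge2m$.** The states are $\mathsf o$ and $\bot$, and both are absorbing.

The reward class is $\{R^\theta:\theta\in\mathcal A^L\}$, where
$$R^\theta_h(x,a)=\begin{cases}\tfrac12\mathbf 1[a=\theta_{h\bmod L}]&h<m,\\ \mathbf 1[x=\mathsf o]&2m\le h<3m,\\ 0&\text{otherwise.}\end{cases}$$
For every MDP and every reward, the optimal return is $3m/2$.

### A.2 Lower bound for exploration

**Lemma 1.** *For every gate, the family $\{M_{\theta,\sigma}\}$ separates at $K^L/H$.*

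*Proof.* We first show that, for any policy, its suboptimalities for $R^\theta$ in $M_{\theta,0}$ and $M_{\theta,1}$ sum to at least $4\varepsilon$. By averaging, it suffices to treat deterministic history-dependent policies. Consider the actions that such a policy takes in the gate when no leak occurs.

Suppose that one of them differs from $\theta_{h\bmod L}$. No leak occurs with probability at least $3/4$, so the policy loses at least $3/8\ge4\varepsilon$ in each MDP.

Otherwise, the policy has $x_m=\mathsf s$ with probability $1-(1-q)^n\ge nq/2$. Couple the two MDPs, and draw in advance the $m-1$ coins that govern the move from $\mathsf s$ to $\mathsf z$. At least one of them succeeds with probability $1-(1-1/m)^{m-1}\ge1/2$. When both events occur, the agent either dies before it reaches $\mathsf z$, or takes the same action at $\mathsf z$ in both MDPs. Either way, it loses the payoff $m$ in at least one of them. The sum is therefore at least $mnq/4=4\varepsilon$. In particular, no policy is $\varepsilon$-optimal in both MDPs.

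Now run a reward-free algorithm for $N\le K^L/H$ episodes in the MDP that has no leaks. It spells at most $nN\le K^L/4$ strings in the windows. Hence some key $\theta$ is spelled with probability at most $1/4$. On the event that $\theta$ is never spelled, neither $\mathsf s$ nor $\mathsf z$ is visited, and the run can be coupled to coincide with the runs in $M_{\theta,0}$ and $M_{\theta,1}$. The two failure probabilities for $R^\theta$ thus sum to at least $3/4$, and one of them exceeds $1/3$.

Finally, suppose that the reward $R^{\theta'}$ is known. Play $\theta'$ periodically in the gate and play action $0$ afterwards. If $\theta'\ne\theta$, this policy is optimal. If $\theta'=\theta$, each episode visits $\mathsf z$ with probability at least $nq/4\ge\varepsilon/H$. One visit reveals $\sigma$, and playing $\sigma$ at $\mathsf z$ makes the policy optimal. ∎

### A.3 Constructing the function class

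At the payoff levels, let
$$\mathcal F_h=\{c\,\mathbf 1[x=\mathsf o]:0\le c\le(3m-h-1)_+\}.$$

At the middle levels, define
$$A_c^\tau(x,a)=c\,\mathbf 1[x\in\{\mathsf o,\mathsf s\},a=0]+c\,\mathbf 1[x=\mathsf z,a=\tau],\qquad E_e(x,a)=e\,\mathbf 1[x=\mathsf s,a=0],$$
and let
$$\mathcal F_h=\{A_c^\tau:0\le c\le m,\ \tau\in\{0,1\}\}\ \cup\ \{E_e:|e|\le1\}.$$

At the gate levels, we use a finite set $\mathcal S_h$ of *spikes*, to be specified below. Spikes are functions that are bounded by $1$ and vanish at $\mathsf s$. Put $c_h=2m-h$ and $e_h=1+\beta\cdot\#\{\text{leak levels}\ge h\}$, so that $e_h\le2$. Let
$$\mathcal F_h=\{c+e\,\mathbf 1[x=\mathsf s]+b\,\nu:\ |c|\le c_h,\ |e|\le e_h,\ |b|\le\beta,\ \nu\in\mathcal S_h\}.$$

The class does not depend on $(\theta,\sigma)$, and each $\mathcal F_h$ contains $0$. The range condition holds because $H\ge4m$. In particular, at a gate level $\|f\|\le2m-h+5/2\le H-h-1$. Each level has at most three real parameters, so
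$$\log\mathcal N_{\mathcal F}(\xi)=O\big(H\log(H/\xi)+H\max_h\log|\mathcal S_h|\big).$$

**Verifying realizability.** For every reward in the class, $Q^*_{R,h}-R_h$ equals $(3m-h-1)_+\mathbf 1[x=\mathsf o]$ at the payoff levels and $A^\sigma_m$ at the middle levels. At the gate levels it is the constant $m+(m-1-h)/2\le c_h$. Assumption 1 therefore holds.

### A.4 Verifying completeness

We say that a function at level $h$ has *order* $\kappa=1$ if it lies in $\mathcal F_h$ or $\mathcal F_h+\mathcal R_h$, and *order* $\kappa=2$ if it lies in $\mathcal G_h$.

**Lemma 2.** *Assumption 2 holds with $\zeta=0$ at every level $h\ge m$. Moreover, a function $f$ of order $\kappa$ at level $m$ has $|V_f(\mathsf o)|\le m$ and $|V_f(\mathsf s)-V_f(\mathsf o)|\le\kappa$.*

*Proof.* At the payoff levels, $\mathcal T_h$ maps $c\,\mathbf 1[x=\mathsf o]$ to itself for every real $c$, and the bound on $c$ leaves room for the reward. At level $2m-1$, it maps $c\,\mathbf 1[x=\mathsf o]$ to $A_c^\sigma$. Here $0\le c\le m$ for order $1$, and $|c|\le m$ for order $2$, as required.

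Now let $f$ be a function at a middle level, where the reward is zero. We always have $V_f(\bot)=0$. Since $0$ belongs to both parts of the union, the following table covers both orders.

| $f$ | $V_f(\mathsf o)$ | $V_f(\mathsf s)$ | $V_f(\mathsf z)$ |
|---|---|---|---|
| $A_c^\tau-A_{c'}^{\tau'}$ | $(c-c')_+$ | $(c-c')_+$ | $(c-c')_+$ if $\tau=\tau'$, and $c$ otherwise |
| $A_c^\tau-E_e$ | $c$ | $(c-e)_+$ | $c$ |
| $E_e-A_c^\tau$ | $0$ | $(e-c)_+$ | $0$ |
| $E_e-E_{e'}$ | $0$ | $(e-e')_+$ | $0$ |

The second claim can be read off the table. For $m\le h<2m-1$,
$$\mathcal T_hf=A^\sigma_{V_f(\mathsf o)}+E_{\bar e},\qquad\bar e=\Big(1-\frac1m\Big)\big(V_f(\mathsf s)-V_f(\mathsf o)\big)+\frac{V_f(\mathsf z)-V_f(\mathsf o)}m .$$
In the first three rows $|\bar e|\le1$, so $\mathcal T_hf=A^\sigma_{V_f(\mathsf o)}-E_{-\bar e}\in\mathcal G_h$. In the last row $V_f(\mathsf o)=0$ and $|\bar e|\le2$, so $\mathcal T_hf=E_{\bar e/2}-E_{-\bar e/2}\in\mathcal G_h$. For order $1$, the backups $\mathcal T_hA_c^\tau=A_c^\sigma$ and $\mathcal T_hE_e=E_{(1-1/m)e_+}$ lie in $\mathcal F_h$. ∎

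At a gate level, $\mathcal F_h$ (for $\kappa=1$) and $\mathcal G_h$ (for $\kappa=2$) consist exactly of the functions
$$c+e\,\mathbf 1[x=\mathsf s]+\sum_{i=1}^\kappa b_i\nu_i,\qquad|c|\le\kappa c_h,\quad|e|\le\kappa e_h,\quad|b_i|\le\beta,\quad\nu_i\in\mathcal S_h.\tag{1}$$

**Lemma 3.** *Let $h<m$, and let $f$ have order $\kappa$ at level $h+1$. Suppose that one of the following holds:*

- *$h+1=m$;*
- *$\mathcal S_{h+1}=\{0\}$;*
- *$h$ is a leak level, and every spike in $\mathcal S_{h+1}$ is $\mathbf 1[x\ne\mathsf s]$ times a function of the action.*

*Then $\mathcal T_hf=c+e\,\mathbf 1[x=\mathsf s]+b\,\nu_h^\theta$ with $|c|\le\kappa c_h$, $|e|\le\kappa e_h$ and $|b|\le\kappa\beta$.*

*Proof.* It suffices to show that $V_f=c+e\,\mathbf 1[x=\mathsf s]$, with these bounds on $c$ and $e$, on the successors of level $h$. The backup then has $b=qe$, and $|b|\le2\kappa q=\kappa\beta$. The first case is Lemma 2.

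In the other cases, write $f$ in the form (1), with coefficients $c'$ and $e'$, plus possibly a reward. The reward depends only on the action. Let $r$ be its maximum, so that $r\in\{0,1/2\}$. Then $V_f(\mathsf s)=c'+e'+r$. At every history, $V_f=c'+r+b'$ for one number $b'$ with $|b'|\le\kappa\beta$, and $b'=0$ in the second case. Take $c=c'+r+b'$ and $e=e'-b'$. The bounds follow from $c_h=c_{h+1}+1$ and $\beta\le1/2$, together with $e_h=e_{h+1}+\beta$ at a leak level. ∎

### A.5 Proof of Theorem 1

Use the leak levels $jL-1$ for $1\le j\le n=\lfloor m/L\rfloor$, with windows $\{(j-1)L,\dots,jL-1\}$. Since $n\ge m/(2L)$, we have $\beta\le1600\,\varepsilon L/H^2$. For a gate level $h$, let $\underline h=L\lfloor h/L\rfloor$ be the start of its block. The spikes are the indicators
$$\nu_v(x,a)=\mathbf 1\big[x\ne\mathsf s,\ (a_{\underline h},\dots,a_{h-1},a)=v\big],\qquad v\in\mathcal A^{h-\underline h+1},$$
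where the earlier actions are read from the history $x$. Thus $|\mathcal S_h|\le K^L$. Part 3 is Lemma 1.

**Completeness.** If $h+1=m$ or $L$ divides $h+1$, then Lemma 3 applies. The function $\nu_h^\theta$ is zero or a spike, so splitting $b$ into $\kappa$ equal parts gives the form (1).

Otherwise, $h$ and $h+1$ lie in the same block, and the transition at level $h$ is deterministic. Let $f$ have order $\kappa$ and spikes $\nu_{v_i}$, and let $v_i^-$ be $v_i$ without its last letter. In the notation of Lemma 3, $V_f(\mathsf s)=c'+e'+r$. At a history, $V_f$ depends only on the actions in the current block. It equals $c'+r$ unless these actions spell some $v_i^-$. If they spell $v_i^-$ for $t$ indices $i$, then $V_f$ differs from $c'+r$ by at most $t\beta$. Hence
$$\mathcal T_hf=c'+r+e'\,\mathbf 1[x=\mathsf s]+\sum_{i=1}^\kappa b_i'\nu_{v_i^-}\qquad\text{with }|b_i'|\le\beta,$$
which has the form (1). This proves part 1.

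**BE dimension.** It suffices to treat $\gamma=32\beta$, which gives $C_0=51200$. Note that $\varepsilon/H^2\le\gamma\le16$. At the levels $h\ge m$, there are at most four states, and no residual distinguishes between the actions outside $\{0,1\}$. The residuals thus lie in a space of dimension at most $12$, and Lemma 5 gives the bound $O(\log(H/\varepsilon))$.

At a gate level, completeness shows that every residual under consideration lies in $\mathcal G_h-\mathcal G_h$. For either type, its mean under a distribution $\rho$ is therefore within $4\beta=\gamma/8$ of $\ell(\rho(\mathsf s))$. Here $\rho(\mathsf s)$ is the mass of the exposed state, and $\ell$ is an affine function whose slope has magnitude at most $8$.

Take a $\gamma'$-independent sequence with $\gamma'\ge\gamma$. Let $p_i=\rho_i(\mathsf s)$, and let $\ell_i$ be the affine function of the $i$-th witness $r_i$. Each $i$ has at most $15$ predecessors $j$ with $|\mathbb E_{\rho_j}r_i|>\gamma'/4$. Color the indices greedily with $16$ colors, so that each index has a different color from these predecessors. Within one color,
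$$|\ell_i(p_i)|>7\gamma'/8\qquad\text{and}\qquad|\ell_i(p_j)|\le3\gamma'/8\quad\text{for }j<i.$$
Let $I$ be the interval spanned by the earlier points of that color. The slope of $\ell_i$ has magnitude at most $\min\{8,\,3\gamma'/(4|I|)\}$. Hence the distance from $p_i$ to $I$ is at least $\max\{\gamma/16,\,2|I|/3\}$. Since all the points lie in $[0,1]$, each color has at most $2+\log_{5/3}(16/\gamma)$ indices. This proves part 2. ∎

### A.6 Proof of Theorem 2

In both parts, the levels $h\ge m$ are exactly complete by Lemma 2, and their dimension is $O(\log(H/\gamma))$ by Lemma 5. The separation follows from Lemma 1. It remains to specify the gate and check its levels.

**Part (a).** Take $K=2$ and $L=\lfloor m/2\rfloor=\lfloor H/8\rfloor$. The leak levels are $L,\dots,m-1$, all with window $\{0,\dots,L-1\}$. Then $n\ge m/2$, so $\beta\le1600\,\varepsilon/H^2$. Let $\mathcal S_h=\{0\}$.

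Lemma 3 applies at every gate level. Dropping the term $b\,\nu_h^\theta$ gives the form (1), with error at most $2\beta\le3200\,\varepsilon/H^2$. All residuals lie in the span of $1$, $\mathbf 1[x=\mathsf s]$ and $\nu_h^\theta$. These three functions depend only on the state, so Lemma 5 bounds both BE dimensions by $O(\log(H/\gamma))$.

**Part (b).** Take $L=1$, and let every $h<m$ be a leak level with window $\{h\}$. Then $n=m$, so $\beta\le800\,\varepsilon/H^2$. Let $\psi$ and $\mu=2\sqrt{\log K/d}$ be as in Lemma 6. The spikes are
$$\tilde\nu_v(x,a)=\mathbf 1[x\ne\mathsf s]\,\langle\psi(a),\psi(v)\rangle,\qquad v\in\mathcal A.$$

Lemma 3 again applies at every gate level, and $\|\tilde\nu_\theta-\nu_h^\theta\|\le\mu$. Replacing $\nu_h^\theta$ by $\tilde\nu_\theta$ gives the form (1), with error at most
$$2\beta\mu\le\frac{3200\,\varepsilon\sqrt{\log K}}{H^2\sqrt d}.$$
All residuals lie in the span of $1$, $\mathbf 1[x=\mathsf s]$, $\nu_h^\theta$ and the $d$ coordinates of $\mathbf 1[x\ne\mathsf s]\psi(a)$. Lemma 5 gives $d_Q(\gamma)=O(d\log(dH/\gamma))$. ∎

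## Appendix B. Proof of Theorem 3

Set $\eta=\gamma/(7\sqrt d)$ and $n_0=\lceil CWH^2L\iota/\eta^2\rceil$. The hypothesis on $\zeta$ says that $L\zeta\le\eta$.

**Concentration.** Each importance-weighted sample has magnitude at most $4HW$ and second moment at most $16H^2W$. The estimates from one probe are indexed by a level $k$, a function in $\mathcal G_h\supseteq\mathcal F_h$, a function in $\mathcal G_k\cup(\mathcal F_k+\mathcal R_k)$, and at most $L$ greedy decision rules. The logarithm of their number is $O(L\iota)$.

Apply Bernstein's inequality to each probe, conditionally on the past, and take a union bound. With probability at least $1-\delta$, we have $|\hat D_p-D_p|\le\eta$ for all these estimates in the first $dH+1$ iterations. Consequently $|\hat{\mathcal E}_p-\mathcal E_p|\le\eta$ as well. We work on this event.

**Multi-step errors are one-step residuals.** For the analysis, fix maps $B_i:\mathcal G_{i+1}\to\mathcal G_i$ with $\|B_if-\mathcal T_if\|\le\zeta$. Given $f\in\mathcal G_h$ and $f'\in\mathcal G_k$, set $f'_k=f'$ and $f'_i=B_if'_{i+1}$ for $h<i<k$. Define
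$$r=f-\mathcal T_hf'_{h+1}.$$
This is a residual of the product class $\mathcal G$.

By Lemma 4, every policy has $\mathbb E\,V_{f'}(x_k)\le\mathbb E\,V_{f'_{h+1}}(x_{h+1})+(L-1)\zeta$. The policy that is greedy for the $f_i'$ has $\mathbb E\,V_{f'}(x_k)\ge\mathbb E\,V_{f'_{h+1}}(x_{h+1})-(L-1)\zeta$, and it is available in $\Pi$. Therefore
$$|\mathcal E_p(f,f',k)-\mathbb E_p\,r|\le(L-1)\zeta,\qquad|\hat{\mathcal E}_p(f,f',k)-\mathbb E_p\,r|\le2\eta.\tag{2}$$
Here $\mathbb E_p$ draws $x_h$ from the roll-in of $p=(\pi,h)$, and draws $a_h$ from $\pi_h$ (Q-type) or $\pi_f$ (V-type).

The theorem follows from three claims.

**Claim 1.** *The online phase stops after at most $dH$ iterations.*

The policy $\pi$ built in an iteration is greedy at every checkpoint. Hence
$$\frac{\varepsilon}{2H}<V_{f^0}(x_0)=\sum_{j=0}^JD_{p_j}(f^j,f^{j+1},h_{j+1},\pi).$$
There are $J+1\le3H/L$ terms, so one of them exceeds $2\gamma$. Since $\pi$ is the empirical minimizer in each segment, the $j$-th term is within $\eta$ of $\hat{\mathcal E}_{p_j}(f^j,f^{j+1},h_{j+1})$. The stored probe thus has an estimate above $2\gamma-\eta$. By (2), the corresponding residual $r$ has mean above $2\gamma-3\eta>\gamma$ under this probe.

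The chain was alive, so (2) also gives $|\mathbb E_p\,r|\le7\eta=\gamma/\sqrt d$ for every probe $p$ stored earlier at the same level. If some level received $d+1$ probes, their distributions would form a $\gamma$-independent sequence. This contradicts the definition of $d$.

Each iteration runs at most $3H/L$ probes. The number of episodes is thus at most $3dH^2n_0/L=O(Wd^2H^8\iota/\varepsilon^2)$.

**Claim 2.** *Every offline survivor $g$ has $V_{g_0}(x_0)-v_R^{\pi_g}\le\varepsilon/2+H^2\zeta$.*

We use the surrogate function argument of Chen et al. (2022). Fix $h$. By completeness, the residual $g_h-R_h-\mathcal T_hg_{h+1}$ is within $\zeta$ of some $u\in\mathcal G_h$. Put $u_h=u$ and $u_i=B_iu_{i+1}$ for $i<h$. Consider the chain with target $h$ and $f^j=u_{h_j}$ for $j\le J$.

For $j<J$, the residual $r$ of the $j$-th link has $\|r\|\le\zeta$, so its estimates have magnitude at most $3\eta$ by (2). For the last link, $\mathcal E_p=\mathbb E_p\,u$. Since $g$ survives, $|\mathbb E_p\,u|\le3\eta+\zeta\le4\eta$ for every stored probe at level $h$. In the V-type version, this uses the admissible choice $\pi'_h=\pi_u$. The estimates for the last link therefore have magnitude at most $5\eta$, and the chain is alive.

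The stopping rule gives $V_{u_0}(x_0)\le\varepsilon/(2H)$. By Lemma 4, every policy has $\mathbb E\,u(x_h,a_h)\le\varepsilon/(2H)+h\zeta$. The mean residual of $g$ at level $h$ under $\pi_g$ is thus at most $\varepsilon/(2H)+H\zeta$. Summing over $h$ and applying Lemma 4 again proves the claim.

**Claim 3.** *Some survivor $g^*$ has $V_{g^*_0}(x_0)\ge v_R^*-H\zeta$.*

By completeness, we can choose $g_h^*\in\mathcal F_h+R_h$ backward in $h$ so that every residual has norm at most $\zeta$. Its estimates have magnitude at most $\zeta+\eta\le2\eta$, so $g^*$ survives. Lemma 4, applied to an optimal policy, gives the bound.

By Claims 2 and 3, the returned policy has suboptimality at most $\varepsilon/2+H^2\zeta+H\zeta\le\varepsilon$. ∎

## Appendix C. Proofs for the linear setting

### C.1 Proof of Theorem 4

Set $\gamma=\varepsilon/(8H)$. Let $N_0=O(d\log(2dH/\varepsilon))$ be the integer of Lemma 5 for dimension $d$ and norm bound $14H$, and set $\eta=\gamma/(20\sqrt{N_0})$. For a large enough constant in the hypothesis, the inherent Bellman error satisfies $\zeta\le\eta$. In particular, $H\zeta\le\varepsilon/160$.

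The backup is positively homogeneous. Hence there are maps $B_h:\mathcal L_{h+1}\to\mathcal L_h$ with $\|B_hf-\mathcal T_hf\|\le\zeta\|f\|/H$.

**The algorithm.** The algorithm stores policies, each with $n_0$ trajectories. Let $S(R,b,\alpha)$ be the set of sequences $g$ such that, for every $h$:

- $g_h\in\mathcal L_h$ and $\|g_h\|\le bH$;
- for every stored policy, the empirical mean of $(g_h-R_h)(x_h,a_h)-V_{g_{h+1}}(x_{h+1})$ has magnitude at most $\alpha$.

*Online phase.* While there are a linear reward $R$ and $g,g'\in S(R,6,19\eta)$ with $V_{g_0}(x_0)-V_{g_0'}(x_0)>\varepsilon/4$, run $\pi_g$ and store it.

*Offline phase.* Return the greedy policy $\hat\pi$ of any $\hat g\in S(R,2,3\eta)$.

**Concentration.** A ball of radius $7H$ in $\mathcal L_h$ has an $\eta/8$-cover of size $(CH/\eta)^d$. By Hoeffding's inequality,
$$n_0=O\big(H^2(d\log(H/\eta)+\log(HN_0/\delta))/\eta^2\big)$$
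makes all of these empirical means $\eta$-accurate, for $b\le6$ and for the first $HN_0$ stored policies, with probability at least $1-\delta$. We work on this event.

**Termination.** Apply Lemma 4 to $g$ and to $g'$, both with the policy $\pi_g$, and subtract. This shows that $V_{g_0}(x_0)-V_{g'_0}(x_0)$ is at most the sum over $h$ of the mean residual of $g$ minus that of $g'$. So one of these $2H$ residuals has a mean of magnitude above $\gamma$ under $\pi_g$. Under each earlier policy, its mean has magnitude at most $20\eta=\gamma/\sqrt{N_0}$.

Every such residual is within $6\zeta\le\gamma/(2\sqrt{N_0})$ of a member of $\mathcal L_h$ with norm at most $14H$. By Lemma 5, each level supplies the witness fewer than $N_0$ times. The number of episodes is therefore at most $HN_0n_0=\tilde O(d^3H^5\log(1/\delta)/\varepsilon^2)$.

**The predicted value is nearly optimal.** Fix $R$, and define $g_h^*=R_h+B_hg^*_{h+1}$. Backward induction gives $\|g_h^*-Q^*_{R,h}\|\le2(H-h)\zeta$ and $\|g_h^*\|\le2H$. The residuals of $g^*$ have norm at most $2\zeta$, so $g^*\in S(R,2,3\eta)$. Thus $\hat g$ exists, and the stopping rule gives
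$$v_R^*\le V_{\hat g_0}(x_0)+\varepsilon/4+2H\zeta.\tag{3}$$

**The predicted value is nearly attained.** Let $r_h=\hat g_h-R_h-\mathcal T_h\hat g_{h+1}$, and treat $R+r$ and $R+2r$ as bounded, signed rewards. By construction, $\hat g=Q^*_{R+r}=Q^{\hat\pi}_{R+r}$. For every policy $\pi$, we have $Q^\pi_{R+2r}=2Q^\pi_{R+r}-Q^\pi_R$ and $0\le Q_R^\pi\le H$. Hence
$$2\hat g-Q_R^{\hat\pi}\ \le\ Q^*_{R+2r}\ \le\ 2\hat g.\tag{4}$$
In particular, $\|Q^*_{R+2r,h}\|\le5H$. Define, backward in $h$,
$$\tilde g_h=2\hat g_h-R_h-2B_h\hat g_{h+1}+B_h\tilde g_{h+1}\in\mathcal L_h.$$
If $\|\tilde g_{h+1}\|\le6H$, then
$$\|\tilde g_h-R_h-2r_h-\mathcal T_h\tilde g_{h+1}\|\le4\zeta+6\zeta=10\zeta.\tag{5}$$
Backward induction now gives $\|\tilde g_h-Q^*_{R+2r,h}\|\le10(H-h)\zeta$ and $\|\tilde g_h\|\le6H$ for every $h$.

Under each stored policy, $r_h$ has a mean of magnitude at most $4\eta$. By (5), the empirical residuals of $\tilde g$ for the reward $R$ have magnitude at most $8\eta+10\zeta+\eta\le19\eta$. So $\tilde g\in S(R,6,19\eta)$. Combining (4) with the stopping rule,
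$$2V_{\hat g_0}(x_0)-v_R^{\hat\pi}-10H\zeta\ \le\ V_{\tilde g_0}(x_0)\ \le\ V_{\hat g_0}(x_0)+\varepsilon/4.$$
Together with (3), this gives $v_R^*-v_R^{\hat\pi}\le\varepsilon/2+12H\zeta\le\varepsilon$. ∎

### C.2 Proof of Proposition 1

Let $m=\lfloor H/2\rfloor$ and $q=8\varepsilon/(m(H-m))$, so that $mq\le1/2$. There are two states, $x^-$ (initial) and $x^+$. At the levels $h<m$, a secret action $\theta$ moves $x^-$ to $x^+$ with probability $q$. Otherwise the state does not change. The reward is $\mathbf 1[x=x^+]$ at the levels $h\ge m$, and zero before.

Let $\mathcal L_h$ be spanned by the two state indicators and the coordinates of $\mathbf 1[x=x^-]\psi(a)$, with $\psi$ and $\mu$ from Lemma 6. Replacing $\mathbf 1[a=\theta]$ by $\langle\psi(a),\psi(\theta)\rangle$ in a backup shows that the inherent Bellman error is at most $2Hq\mu=O(\varepsilon\mu/H)$.

The optimal return is $(H-m)(1-(1-q)^m)\ge6\varepsilon$. Suppose that a policy plays $\theta$ an expected $t$ times in the first $m$ levels when the state remains $x^-$. Its return is at most $8\varepsilon t/m$, so it is $\varepsilon$-optimal only if $t\ge5m/8$. A given policy can meet this condition for at most one $\theta$.

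Draw $\theta$ uniformly, and couple the run with the run in the MDP whose state never changes. In $N\le K/H$ episodes, the latter run tries at most $mN$ actions at the levels $h<m$. The success probability is thus at most $(mN+1)/K\le1/2+1/K<2/3$. ∎

## Appendix D. Auxiliary results

The following lemmas are standard. The first is the policy loss decomposition of Jiang et al. (2017), and the second uses the elliptical potential argument (see Abbasi-Yadkori et al., 2011).

**Lemma 4.** *For bounded functions $g_i,\dots,g_k$, a bounded reward $R$, any policy $\pi$ and any law of $x_i$,*
$$\mathbb E\,V_{g_i}(x_i)-\mathbb E_\pi\Big[\sum_{h=i}^{k-1}R_h(x_h,a_h)+V_{g_k}(x_k)\Big]\ \ge\ \sum_{h=i}^{k-1}\mathbb E_\pi\big[(g_h-R_h-\mathcal T_hg_{h+1})(x_h,a_h)\big].$$
*Equality holds if $\pi$ is greedy for $g$.*

*Proof.* Use $g_h(x_h,a_h)\le V_{g_h}(x_h)$, which is an equality for greedy actions, and telescope. ∎

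**Lemma 5.** *Suppose that each member of $\mathcal U$ is within $\xi$ of a function of norm at most $\Lambda$ in a fixed $D$-dimensional space of bounded functions. Let $N_0=\lceil CD\log(2+D\Lambda/\gamma)\rceil$, where $\gamma\le\Lambda$. If $\xi\sqrt{N_0}\le\gamma/2$, then the dimension of $\mathcal U$ at scale $\gamma$, over all distributions, is less than $N_0$.*

*Proof.* Choose an Auerbach basis $\phi=(\phi_1,\dots,\phi_D)$ of the space. Its members have norm one, and a function of norm at most $\Lambda$ has coefficients of magnitude at most $\Lambda$.

Suppose that $\rho_1,\dots,\rho_{N_0}$ is $\gamma'$-independent for some $\gamma'\ge\gamma$. Let $y_i=\mathbb E_{\rho_i}\phi$, and let $w_i$ be the coefficient vector of the function that approximates the $i$-th witness. Then $\|y_i\|_2^2\le D$ and $\|w_i\|_2^2\le D\Lambda^2$. Moreover,
$$|\langle w_i,y_i\rangle|\ge\gamma'/2,\qquad\sum_{j<i}\langle w_i,y_j\rangle^2\le9\gamma'^2/4.$$
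Put $\lambda=\gamma^2/(D\Lambda^2)$ and $\Sigma_i=\lambda I+\sum_{j<i}y_jy_j^\top$. We have $w_i^\top\Sigma_iw_i\le13\gamma'^2/4$, so Cauchy–Schwarz gives $y_i^\top\Sigma_i^{-1}y_i\ge1/13$. Therefore
$$(14/13)^{N_0}\le\frac{\det\Sigma_{N_0+1}}{\lambda^D}\le\Big(1+\frac{N_0D\Lambda^2}{\gamma^2}\Big)^D.$$
This is false when $C$ is large enough. ∎

**Lemma 6.** *For $K\ge2$ and $d\ge1$, there are unit vectors $\psi(a)\in\mathbb R^d$, $a\in\mathcal A$, with $|\langle\psi(a),\psi(a')\rangle|\le\mu=2\sqrt{\log K/d}$ whenever $a\ne a'$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality and a union bound, the condition fails with probability at most $K(K-1)e^{-\mu^2d/2}<1$. ∎
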